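# On the Sample Complexity of Optimization with Biased Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy gradients are needed to minimize a smooth, strongly convex function with Lipschitz Hessian to high accuracy, when the gradients carry a relative bias $\|b\|^2\le m\|\nabla f\|^2$ with $m<1$. The known bound for SGD has the leading term $\kappa\sigma^2/((1-m)^2\mu\epsilon)$, where $\kappa$ is the condition number. We show that the best possible replacement for the factor $\kappa$, over all algorithms, is

$$K=\min\Big\{\kappa,\ \exp\Big(\frac{\pi^2}{2\sqrt{1-m}}\Big)\Big\},$$

up to powers of $\log K$. For every fixed $m<1$, the condition number can therefore be removed from the leading term. Once $1-m\le \pi^4/(4\log^2\kappa)$, no method improves on the SGD bound by more than logarithmic factors, even on quadratics.

## 1 Introduction

With unbiased gradients of variance $\sigma^2$, minimizing a smooth, $\mu$-strongly convex function to a small accuracy $\epsilon$ takes $\Theta(\sigma^2/(\mu\epsilon))$ samples. The condition number enters only the lower order terms (Nemirovski and Yudin, 1983; Ghadimi and Lan, 2013).

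Many gradient estimators are biased, for instance because of compression or inexact computation. Ajalloeian and Stich (2020) showed that SGD still converges if the squared bias is at most a fraction $m<1$ of the squared gradient. Their noise term is

$$\frac{\kappa\,\sigma^2}{(1-m)^2\mu\epsilon}. \tag{1}$$

They point out that this exceeds the unbiased rate by a factor $\kappa$, and that the usual proof of the better rate requires $m\le1/\kappa$ (their Theorem 6 and Remark 7). A relative bias vanishes at the solution, so it is not evident that it should affect the leading term at all. We ask how much of the factor $\kappa$ is unavoidable.

**Algorithm and Setting.** We minimize $f\colon\mathbb R^d\to\mathbb R$ with an oracle

$$g(x,\xi)=\nabla f(x)+b(x)+n(x,\xi),$$

where $b$ is a fixed, unknown bias and $n$ is zero-mean noise. Algorithms may be adaptive and randomized, and may query any point. Throughout, logarithms are natural and

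$$\kappa=\frac L\mu,\qquad \beta=\sqrt{1-m},\qquad \kappa_m=e^{\pi^2/(2\beta)},\qquad K=\min\{\kappa,\kappa_m\}.$$

**Contributions.** We construct quadratics on which every algorithm needs (1) samples, with $\kappa$ replaced by $K/\mathrm{polylog}\,K$. We then give an explicit method that attains $\kappa_m$, up to logarithms, however large $\kappa$ is. Together with the SGD bound, this determines the leading term for all $\kappa$ and all $m<1$, including the constant $\pi^2/2$ in the exponent.

## 2 Related work

Relative gradient errors go back at least to Polyak (1987). Biased SGD was analyzed by Ajalloeian and Stich (2020), Hu, Seiler and Lessard (2021), and Demidovich et al. (2023). The survey of Berahas, Cao and Scheinberg (2026) observes that descent-based proofs tolerate relative bias but give worse stochastic bounds than convexity-based proofs. Shyam and Bullins (2026) show that the non-convex bound of Ajalloeian and Stich is tight for zero-respecting methods under uniformly bounded bias. We are not aware of a previous characterization of the noise term in our setting.

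Without noise, the methods of Vasin, Tyurin and Gasnikov (2026) and Tyurin et al. (2026) need $\tilde O(\sqrt\kappa+m\kappa)$ iterations for small $m$. For fixed $m>0$, running them with minibatches still gives a noise term linear in $\kappa$. The closest lower bound is due to Vasin and Gasnikov (2026). They use potential theory to show that linear-span methods need about $\kappa^{\pi/(2(\pi-\arcsin\sqrt m))}$ iterations on quadratics. This does not bound the noise term, because an iteration at a point with a large gradient needs few samples.

We borrow several tools. Our angle lemma uses the analytic multiplier argument of Helson and Szegő (1960). The hard instance is a chain in the style of Nesterov (2004), with Bernoulli masking (Arjevani et al., 2023) and a random rotation (Woodworth and Srebro, 2016). The upper bound is a small-gain argument (Zames, 1966); see Lessard, Recht and Packard (2016) and Gannot (2022) for robust control in optimization. Designing a filter by a conformal map follows Khargonekar and Tannenbaum (1985). Shamir (2013) exploited distant queries on noisy quadratics in the derivative-free setting.

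## 3 Formal setting and assumptions

### 3.1 Regularity Assumptions

**Assumption 1.** The function $f$ is twice differentiable, $f(0)-f^\star\le F$, and for all $x,y$,

$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|.$$

Here $0<\mu\le L$ and $0\le H<\infty$. Quadratics correspond to $H=0$.

### 3.2 Biased Gradient Estimators

**Assumption 2.** Each call uses a fresh, independent $\xi$. For some $0\le m<1$ and $\sigma>0$, and all $x$,

$$\|b(x)\|^2\le m\|\nabla f(x)\|^2,\qquad \mathbb E\,n(x,\xi)=0,\qquad \mathbb E\|n(x,\xi)\|^2\le\sigma^2.$$

This is the oracle of Ajalloeian and Stich with $M=\zeta=0$.

**Definition 1 (Sample complexity).** $T^\star(\epsilon)$ is the least $T$ with the following property. In every dimension, some algorithm makes at most $T$ calls and returns $\hat x$ with $\Pr[f(\hat x)-f^\star\le\epsilon]\ge4/5$, for all functions and oracles satisfying Assumptions 1–2. The algorithm knows the parameters in these assumptions.

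We use the following result (Ajalloeian and Stich, 2020, Theorem 6). SGD with stepsize $\gamma\le1/L$ satisfies

$$\mathbb Ef(x_T)-f^\star\le\big(1-\gamma\mu(1-m)\big)^T\big(f(x_0)-f^\star\big)+\frac{\gamma L\sigma^2}{2\mu(1-m)}.$$

With $\gamma=\min\{1/L,\ \epsilon'\mu(1-m)/(L\sigma^2)\}$, a stage of $O(1/(\gamma\mu(1-m)))$ steps reduces the expected error from $2\epsilon'$ to $\epsilon'$. Summing over stages, SGD reaches expected error $\epsilon\le F$ with

$$O\Big(\frac{\kappa}{1-m}\log\frac{2F}\epsilon+\frac{\kappa\sigma^2}{(1-m)^2\mu\epsilon}\Big) \tag{2}$$

calls.

## 4 The Complexity of Biased Gradients

We first present the lower bound and then the matching method. Omitted proofs are in the appendix.

### 4.1 An Angle Lemma

In $\mathbb R^{2N}$, let $P_k$ be the projection onto $E_k=\mathrm{span}(e_1,\dots,e_k)$, with $E_0=\{0\}$. Let $Z$ be the shift, $Ze_i=e_{i+1}$ and $Ze_{2N}=0$. For $\ell>0$, define

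$$a=\tanh\frac\ell2,\qquad Q=(I-aZ)^{1/2},\qquad h=\frac{\pi^2}{2(\ell+5)},\qquad \beta_0=\frac h{\cosh h}.$$

The square root is given by the binomial series, so $Q$ is lower triangular. Both $Q$ and $Q^{-1}$ move mass to later coordinates. The key step is to bound how much they move.

**Lemma 1.** For every $k$ and every $q\in E_k$,

$$\|P_kQq\|\ge\beta_0\|Qq\|\qquad\text{and}\qquad\|P_kQ^{-1}q\|\ge\beta_0\|Q^{-1}q\|.$$

### 4.2 Lower Bound

Our hard function is the least squares objective

$$\Phi(y)=\tfrac12\|Q^\top y-Q^{-2}e_1\|^2,\qquad\min\Phi=0.$$

Its gradient has two useful forms:

$$\nabla\Phi(y)=Q^{-1}\big((I-aZ)Q^\top y-e_1\big)=Q(Q^\top y)-Q^{-1}e_1. \tag{3}$$

Applying one half of Lemma 1 to each form gives the next lemma.

**Lemma 2.** The Hessian of $\Phi$ has its spectrum in $[1-a,1+a]$, so its condition number is at most $e^\ell$. For $k\le N$ and $y\in E_k$:

1. $\|P_{k+1}\nabla\Phi(y)\|\ge\beta_0\|\nabla\Phi(y)\|$;
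2. $\|P_k\nabla\Phi(y)\|\ge\beta_0\|\nabla\Phi(y)\|-2\sqrt{1+\log(2N)}$;
3. $\Phi(y)\ge\frac12Na^{4N}$.

Suppose that $\beta_0>\beta$. By the first property, a biased oracle never has to reveal more than one new coordinate. By the second, it does not have to reveal any when the gradient is large. Every new coordinate that it does reveal is therefore small, and noise can hide it for a long time.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $\epsilon\le F/750$ and

$$T\le\frac{c\,K}{\log^9(2K)}\cdot\frac{\sigma^2}{(1-m)^2\mu\epsilon}.$$

In every sufficiently large dimension, for every algorithm making at most $T$ calls, there are a quadratic and an oracle satisfying Assumptions 1–2 for which $\Pr[f(\hat x)-f^\star>\epsilon]\ge1/4$.

The same instance has expected error at least $\epsilon/4$. The bound also applies to every larger class, such as smooth strongly convex or Polyak–Łojasiewicz functions, and oracles with $M,\zeta\ge0$.

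### 4.3 A Matching Method on Quadratics

Let $f$ be quadratic with unknown Hessian $A$, and let $f(x_0)-f^\star\le F$. Set

$$G=\sqrt{2LF}\ge\|\nabla f(x_0)\|,\qquad \eta=\beta(\beta-\tanh\beta)\ge\frac{\beta^4}5,\qquad\delta=\frac\eta6.$$

For large $t$, the vector $g(x_0+ty,\xi)/t$ approximates $Ay$ with negligible noise, although the relative bias remains. This gives a cheap but inaccurate linear solver.

> **Solve$(u)$.** If $u=0$, return $0$. Otherwise set $t=2(2G+\sigma)/(\delta\|u\|)$, $J=\lceil\kappa/\delta\rceil$ and $y_0=0$, and iterate
> $$y_{j+1}=y_j-\tfrac1L\big(g(x_0+ty_j,\xi_j)/t-u\big).$$
> Return $(1-m-\delta)y_j$ for a uniformly random $j\in\{0,\dots,J-1\}$.

**Lemma 4.** The output $v$ of Solve$(u)$ satisfies $\mathbb E\|Av-u\|^2\le(m+\eta/2)\|u\|^2$.

It is tempting to take Newton steps with this solver. However, the gradient estimate and the solver can each be wrong by an angle of about $\arcsin\sqrt m$. For $m\ge1/2$ the two errors can add up to a right angle. We therefore apply a linear filter both before and after the solver. Define

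$$\rho=\tanh\frac{\pi^2}{4\beta},\qquad\Theta(z)=\frac1\beta\tan\Big(\frac{2\beta}\pi\operatorname{artanh}(\rho z)\Big)=\sum_{j\ge1}\theta_jz^j.$$

The coefficients $\theta_j$ are real and depend only on $m$.

> **Algorithm 1 (Filtered refinement).**
> **Input:** $x_0$, horizon $S$, batch parameter $B$.
> **For** $k=0,\dots,S$:
> 1. Set $x_k=x_0+\sum_{j=1}^k\theta_jv_{k-j}$ and $u_k=-\sum_{j=1}^k\theta_jg_{k-j}$.
> 2. Let $g_k$ be the average of $B_k=\lceil B\rho^{S-k}\rceil$ oracle calls at $x_k$.
> 3. Set $v_k=\text{Solve}(u_k)$.
>
> **Return** $\hat x=x_k$ with probability proportional to $\rho^{-2k}$.

**Theorem 5.** Let $f$ be quadratic, let Assumptions 1–2 hold, and let $\epsilon\le F$. For suitable $S$ and $B$, Algorithm 1 achieves $\mathbb Ef(\hat x)-f^\star\le\epsilon$ with

$$O\Big(\frac{\kappa\,\kappa_m}{(1-m)^2}\log\frac{\kappa\kappa_mF}\epsilon+\frac{\kappa_m\,\sigma^2}{(1-m)^4\mu\epsilon}\Big)$$

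calls. The implied constant is absolute.

### 4.4 The Leading Term

A function with Lipschitz Hessian is nearly quadratic close to its minimizer. This yields our main result.

**Theorem 6.** There are absolute constants $c,C>0$ such that, for all values of $\mu,L,H,F,\sigma,m$ and all sufficiently small $\epsilon$,

$$\frac{c\,K}{\log^9(2K)}\ \le\ T^\star(\epsilon)\cdot\frac{(1-m)^2\mu\epsilon}{\sigma^2}\ \le\ C\,K\log^4(2K).$$

The threshold on $\epsilon$ depends on the listed parameters, including $H$, but not on the dimension. The upper bound uses the regularity of the Hessian, and we do not claim it without that assumption.

## 5 Discussion of Examples

### 5.1 Regimes of the bias

The table lists the coefficient of $\sigma^2/(\mu\epsilon)$ for large $\kappa$. The last two rows are up to powers of $\log\kappa$.

| Bias level | SGD bound (2) | Optimal |
|---|---|---|
| fixed $m<1$ | $\Theta(\kappa)$ | $\Theta(1)$ |
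| $\sqrt{1-m}=\dfrac{\pi^2}{2s\log\kappa}$, fixed $0<s<1$ | $\kappa$ | $\kappa^s$ |
| $\sqrt{1-m}\le\dfrac{\pi^2}{2\log\kappa}$ | $\kappa/(1-m)^2$ | $\kappa/(1-m)^2$ |

### 5.2 Iterate averaging

For unbiased gradients, averaging the iterates removes the factor $\kappa$ (Polyak and Juditsky, 1992). With relative bias, averaging does not even remove the error floor of constant-stepsize SGD on quadratics.

**Example 7.** Let $f(x,y)=\frac\mu2x^2+\frac L2y^2$, with bias $(\sqrt mL|y|,0)$ and $\mathcal N(0,\sigma^2)$ noise in the second coordinate. Run SGD from the origin with stepsize $\gamma\le1/L$.

Then $y_t$ is a centered Gaussian whose variance tends to $\gamma\sigma^2/(L(2-\gamma L))$. Hence $\mathbb E|y_t|$ tends to a limit $Y$ with $Y^2\ge\gamma\sigma^2/(\pi L)$. The recursion

$$\mathbb Ex_{t+1}=(1-\gamma\mu)\mathbb Ex_t-\gamma\sqrt mL\,\mathbb E|y_t|$$

gives $\mathbb Ex_t\to-\sqrt m\,\kappa Y$. By Jensen's inequality, the averaged iterates satisfy

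$$\liminf_{T\to\infty}\mathbb Ef(\bar x_T,\bar y_T)\ge\frac{m\,\gamma\kappa\sigma^2}{2\pi}.$$

The bias turns fluctuations in the steep direction into a drift in the flat direction.

## 6 Conclusion

Under relative bias, the optimal noise term grows nearly linearly with the condition number up to $\exp(\pi^2/(2\sqrt{1-m}))$ and then saturates. Below this threshold the bound of Ajalloeian and Stich is nearly optimal among all algorithms. Above it, their bound can be improved by an unbounded factor. We have not optimized the logarithmic factors or the lower order term in Theorem 5, which is larger than that of SGD.

## A Deferred Proofs for Sections 4.1 and 4.2

Both appendices use the following identities for complex $\phi$:

$$2\sin\phi\,\overline{\cos\phi}=\sin(2\operatorname{Re}\phi)+i\sinh(2\operatorname{Im}\phi),\qquad|\sin\phi|^2+|\cos\phi|^2=\cosh(2\operatorname{Im}\phi). \tag{4}$$

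### A.1 Proof of Lemma 1

We treat $Q^{\pm1}$ together. On the closed unit disc write

$$\log\frac{1-az}{\sqrt{1-a^2}}=s+i\psi.$$

Since $(1+a)/(1-a)=e^\ell$, we have $|s|\le\ell/2$. Also $|\psi|<\pi/2$. Define

$$\phi=\frac\pi4\mp\frac h\pi(s+i\psi),\qquad W=\tan\phi.$$

We have $|2hs/\pi|\le h\ell/\pi=\pi/2-5h/\pi$. Thus $0<\operatorname{Re}\phi<\pi/2$, and $W$ is analytic and nonzero near the closed disc. Moreover,

$$\sin(2\operatorname{Re}\phi)=\cos\frac{2hs}\pi\ge\sin\frac{5h}\pi\ge\frac{10h}{\pi^2}\ge h.$$

By (4),

$$\frac{2\operatorname{Re}(e^{\pm i\psi}W)}{1+|W|^2}=\frac{\sin(2\operatorname{Re}\phi)\cos\psi+\sinh(2h\psi/\pi)\sin\psi}{\cosh(2h\psi/\pi)}\ge\frac h{\cosh h}\Big(\cos\psi+\frac2\pi\psi\sin\psi\Big)\ge\beta_0. \tag{5}$$

For the last step, the bracket is even and equals $1$ at $0$ and at $\pi/2$. On $(0,\pi/2)$ its derivative has the sign of $2\psi-(\pi-2)\tan\psi$, which changes once, from positive to negative. So the bracket is at least $1$.

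Now let $q\in E_k$ be nonzero. Put $q(z)=\sum_{j\le k}q_jz^j$ and $\varphi(z)=(1-az)^{\pm1/2}$. In $L^2$ of the unit circle with normalized measure, consider

$$w=\varphi q,\qquad\tilde w=\overline{\varphi W}\,q.$$

The Fourier coefficients of $w$ with indices $1,\dots,2N$ form the vector $Q^{\pm1}q$, and those with indices at most $0$ vanish. The coefficients of $\tilde w$ with indices above $k$ vanish. Furthermore,

$$w\,\overline{\tilde w}=e^{\pm i\psi}W|w|^2,\qquad|\tilde w|=|W||w|.$$

Cauchy–Schwarz and (5) give

$$2\|P_kQ^{\pm1}q\|\,\|\tilde w\|\ge2\operatorname{Re}\langle w,\tilde w\rangle\ge\beta_0\big(\|w\|^2+\|\tilde w\|^2\big)\ge2\beta_0\|w\|\|\tilde w\|.$$

The claim follows because $\tilde w\ne0$ and $\|w\|\ge\|Q^{\pm1}q\|$. ∎

### A.2 Proof of Lemma 2

The matrices $Q^{\pm1}$ are truncations of multiplication by $(1-az)^{\pm1/2}$ on the unit circle. Hence $\|Q\|^2\le1+a$ and $\|Q^{-1}\|^2\le1/(1-a)$. This bounds the spectrum of the Hessian $QQ^\top$.

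For $y\in E_k$ we have $Q^\top y\in E_k$ and $(I-aZ)Q^\top y-e_1\in E_{k+1}$. Property 1 follows from Lemma 1 and the first form in (3). The second form gives

$$\|P_k\nabla\Phi(y)\|\ge\beta_0\|QQ^\top y\|-\|Q^{-1}e_1\|\ge\beta_0\|\nabla\Phi(y)\|-2\|Q^{-1}e_1\|.$$

Entry $j+1$ of $Q^{-1}e_1$ equals $a^j\prod_{l=1}^j(1-\frac1{2l})\le(j+1)^{-1/2}$. So $\|Q^{-1}e_1\|^2\le1+\log(2N)$, which proves property 2.

Finally, $Q^{-2}e_1=(1,a,\dots,a^{2N-1})$, while the last $N$ entries of $Q^\top y$ vanish. This proves property 3. ∎

### A.3 Proof of Theorem 3

**The case $K<e^{12}$.** It suffices to use one coordinate, since we can add $\frac\mu2x_i^2$ with exact partial derivatives in the others. Take

$$f_\pm(x)=\frac\mu2\big(x\mp2\sqrt{\epsilon/\mu}\big)^2,\qquad g_\pm=(1-\sqrt m)f_\pm'+\mathcal N(0,\sigma^2).$$

Both instances are admissible. Since $1-\sqrt m\le1-m$, each call adds at most $8(1-m)^2\mu\epsilon/\sigma^2$ to the Kullback–Leibler divergence between the two transcripts. For $T\le\sigma^2/(16(1-m)^2\mu\epsilon)$, Pinsker's inequality bounds their total variation distance by $1/2$. No point is $\epsilon$-optimal for both functions, so the algorithm fails on one of them with probability at least $1/4$.

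From now on, assume $K\ge e^{12}$.

**Step 1: parameters.** Set

$$\ell=\log K-7,\qquad N=\Big\lceil\frac1{1-a}\Big\rceil,\qquad\beta_K=\frac{\pi^2}{2\log K}.$$

Since $K\le\kappa_m$, we have $\beta_K\ge\beta$. Since $1-a=2/(1+e^\ell)<1/70$, we have

$$N\ge\tfrac12e^{-7}K,\qquad1+\log(2N)\le\log K,\qquad a^{4N}\ge e^{-4N(1-a)/a}\ge e^{-5}.$$

Also $h\le1/2$, so $1/\beta_0\le1/h+0.6h\le1/h+0.3$. On the other hand, $1/\beta_K=1/h+4/\pi^2\ge1/h+0.4$. It follows that $\beta_0-\beta_K\ge\beta_K^2/10$. Put

$$\beta_1=\frac{\beta_0+\beta_K}2,\qquad\lambda=\frac{1-m}{\beta_K^2}\le1,\qquad\Gamma=\frac{40\sqrt{\log K}}{\beta_K^2}.$$

Rescaling the argument and the values of the objective leaves $\kappa$, $m$, $F/\epsilon$ and $\sigma^2/(\mu\epsilon)$ unchanged. We may therefore assume

$$\mu=1-a,\qquad\epsilon=e^{-5}N/5.$$

In particular, $\mu\epsilon\ge e^{-5}/5$.

**Step 2: the instance.** Let $U\in\mathbb R^{d\times2N}$ have orthonormal columns $U_1,\dots,U_{2N}$. Write $x_\perp=x-UU^\top x$ and define

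$$f(x)=\Phi(U^\top x)+\frac\mu2\|x_\perp\|^2.$$

The Hessian has its spectrum in $[\mu,e^\ell\mu]\subseteq[\mu,L]$ and has norm at most $2$. Also $f^\star=0$ and $f(0)\le N\le750\epsilon$. So Assumption 1 holds.

Fix a small $\nu>0$, to be chosen in Step 3. Let $k(x)$ be the largest index $i$ with $|\langle U_i,x\rangle|>\nu\|x\|$, or $0$ if there is none. If $k(x)\ge N$, the oracle returns $\nabla f(x)$.

Otherwise, put $k=k(x)$ and $y=P_kU^\top x$. Set $j=k$ if $\|P_k\nabla\Phi(y)\|\ge\beta_1\|\nabla\Phi(y)\|$, and $j=k+1$ if not. Lemma 2 and $\beta_0-\beta_1\ge\beta_K^2/20$ give

$$\|P_j\nabla\Phi(y)\|\ge\beta_1\|\nabla\Phi(y)\|,\qquad\|(P_j-P_k)\nabla\Phi(y)\|\le\Gamma. \tag{6}$$

With $p=\min\{1,\lambda^2\Gamma^2/\sigma^2\}$ and $\xi\sim\mathrm{Bernoulli}(p)$, the oracle returns

$$g(x,\xi)=\lambda\Big[UP_k\nabla\Phi(y)+\frac\xi p\,U(P_j-P_k)\nabla\Phi(y)+\mu(x-Uy)\Big]. \tag{7}$$

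By (6), its variance is at most $\lambda^2\Gamma^2(1-p)/p\le\sigma^2$.

**Step 3: bias and error when $k(x)<N$.** Let $\tilde x=Uy+x_\perp$. Lemma 2 gives $f(\tilde x)\ge e^{-5}N/2$, and hence $\|\nabla f(\tilde x)\|^2\ge2\mu f(\tilde x)\ge e^{-5}$.

Together with $\|\tilde x\|\le\|x^\star\|+\|\nabla f(\tilde x)\|/\mu$, this shows that $\|\tilde x\|\le C_1\|\nabla f(\tilde x)\|$ for some $C_1$ depending only on $K$. By the definition of $k(x)$, we have $\|x-\tilde x\|\le\nu\sqrt{2N}\|x\|$. For $\nu\sqrt{2N}\le1/2$, it follows that

$$\|x-\tilde x\|\le\omega\|\nabla f(\tilde x)\|,\qquad\omega=2\nu\sqrt{2N}\,C_1. \tag{8}$$

The vector $\tilde g=UP_j\nabla\Phi(y)+\mu x_\perp$ is an orthogonal projection of $\nabla f(\tilde x)$. By (6), its norm is at least $\beta_1\|\nabla f(\tilde x)\|$. Therefore

$$\|\lambda\tilde g-\nabla f(\tilde x)\|^2=\|\nabla f(\tilde x)\|^2-(2\lambda-\lambda^2)\|\tilde g\|^2\le m_1\|\nabla f(\tilde x)\|^2,$$

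where $m_1=1-\lambda\beta_1^2<m$. Since $\mathbb Eg(x,\xi)=\lambda\tilde g+\lambda\mu(x-\tilde x)$, inequality (8) yields, for $\omega<1/2$,

$$\|\mathbb Eg(x,\xi)-\nabla f(x)\|\le\frac{\sqrt{m_1}+3\omega}{1-2\omega}\,\|\nabla f(x)\|.$$

Choose $\nu$ so small that $\omega\le1/8$ and the fraction is at most $\sqrt m$. This choice does not depend on $d$ or $U$. Assumption 2 now holds.

By convexity, (8), and $\|\nabla f\|^2\le4f$, every $x$ with $k(x)<N$ satisfies

$$f(x)\ge f(\tilde x)-\omega\|\nabla f(\tilde x)\|^2\ge\tfrac12f(\tilde x)>\epsilon. \tag{9}$$

**Step 4: progress is slow.** Draw $U$ uniformly at random, and let $T\le N/(4p)$. Denote the queries by $x_1,\dots,x_T$ and the output by $x_{T+1}$. Let $s_t=\xi_1+\dots+\xi_{t-1}$. By Markov's inequality, $s_{T+1}<N$ with probability at least $3/4$. Condition on such a sequence $\xi$ and on the algorithm's random seed.

Consider an auxiliary run in which call $t$ is answered by (7), with $k(x)$ computed from the indices $i\le s_t$ only. Formula (7) involves $U_1,\dots,U_k$, and it involves $U_{k+1}$ only if $\xi_t=1$. By induction, $x_t$ in the auxiliary run is a function of $U_1,\dots,U_{s_t}$.

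Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-2N$. By Chebyshev's inequality,

$$\Pr\big[|\langle U_i,x_t\rangle|>\nu\|x_t\|\big]\le\frac1{\nu^2(d-2N)}\qquad(i>s_t).$$

For large $d$, none of these at most $2N(T+1)$ events occurs, with probability at least $3/4$. In that case the auxiliary and the true run coincide, and $k(x_{T+1})\le s_{T+1}<N$.

By (9), the algorithm fails with probability at least $1/2$ on average over $U$, and hence for some fixed $U$. Finally, Step 1 gives

$$\frac N{4p}\ge\frac{N\sigma^2}{4\lambda^2\Gamma^2}=\frac{N\beta_K^8\,\sigma^2}{6400\,(1-m)^2\log K}\ge\frac{c\,K}{\log^9K}\cdot\frac{\sigma^2}{(1-m)^2\mu\epsilon}$$

for an absolute constant $c>0$. ∎

## B Deferred Proofs for Sections 4.3 and 4.4

### B.1 Proof of Lemma 4

Let $u\ne0$, $m'=m+\delta<1$, and $\Delta_j=g(x_0+ty_j,\xi_j)/t-Ay_j$. We have $\nabla f(x_0+ty_j)=\nabla f(x_0)+tAy_j$. Given $y_j$, the $L^2$ norm of $\Delta_j$ is therefore at most

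$$\sqrt m\|Ay_j\|+\frac{2G+\sigma}t=\sqrt m\|Ay_j\|+\frac\delta2\|u\|.$$

Young's inequality gives $\mathbb E\|\Delta_j\|^2\le m'\,\mathbb E\|Ay_j\|^2+\delta\|u\|^2$.

Let $\chi(y)=\frac12y^\top Ay-u^\top y$. As in the descent lemma of Ajalloeian and Stich, smoothness implies

$$\chi(y_{j+1})\le\chi(y_j)-\frac1{2L}\big(\|Ay_j-u\|^2-\|\Delta_j\|^2\big).$$

We sum this and use $\chi(0)-\min\chi\le\|u\|^2/(2\mu)$. The randomly selected iterate $y$ then satisfies

$$\mathbb E\big[\|Ay-u\|^2-m'\|Ay\|^2\big]\le(\delta+\kappa/J)\|u\|^2\le2\delta\|u\|^2.$$

Now use the identity

$$\|(1-m')Ay-u\|^2=(1-m')\big(\|Ay-u\|^2-m'\|Ay\|^2\big)+m'\|u\|^2.$$

It gives $\mathbb E\|Av-u\|^2\le(m+3\delta)\|u\|^2$, and $3\delta=\eta/2$. ∎

### B.2 Proof of Theorem 5

**Step 1: the error recursion.** Let $r_k=\nabla f(x_k)$. Combine the states and the two errors into complex vectors

$$w_k=r_k+iu_k,\qquad\varepsilon_k=(g_k-r_k)+i(Av_k-u_k).$$

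Assumption 2 and Lemma 4 give

$$\mathbb E\|\varepsilon_k\|^2\le(m+\eta/2)\,\mathbb E\|w_k\|^2+\sigma^2/B_k. \tag{10}$$

All these moments are finite, by induction on $k$.

Identify each sequence with its formal power series, modulo $z^{S+1}$. The updates read $r=r_0/(1-z)+\Theta Av$ and $u=-\Theta g$. Equivalently, $w=r_0/(1-z)-i\Theta(w+\varepsilon)$. Solving for $w$ gives

$$w=\frac{1-\Psi}{1-z}\,r_0-\Psi\varepsilon,\qquad\Psi=\frac{i\Theta}{1+i\Theta}=\frac{i\sin\phi}{\beta\cos\phi+i\sin\phi}, \tag{11}$$

where $\phi(z)=\frac{2\beta}\pi\operatorname{artanh}(\rho z)$.

**Step 2: the gain of the filter.** On the disc $|z|<1/\rho$, the function $\phi$ is analytic and $|2\operatorname{Im}\phi|<\beta$. By (4),

$$\begin{aligned}|\beta\cos\phi+i\sin\phi|^2&\ge\beta^2|\cos\phi|^2+|\sin\phi|^2-\beta\tanh\beta\,\big(|\cos\phi|^2+|\sin\phi|^2\big)\\&=\eta|\cos\phi|^2+(m+\eta)|\sin\phi|^2>0.\end{aligned}$$

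Here $m+\eta=1-\beta\tanh\beta\in[1/5,1]$. So $\Psi$ is analytic on this disc, and

$$|\Psi|\le(m+\eta)^{-1/2}\le\sqrt5.$$

The choice of $\rho$ gives $\phi(1)=\pi/2$, and thus $\Psi(1)=1$. Hence $(1-\Psi)/(1-z)$ is analytic on the disc as well. By the maximum principle, its modulus is at most $4/(1/\rho-1)\le4\kappa_m$, because

$$\frac1{1-\rho}=\frac{1+\kappa_m}2\le\kappa_m.$$

**Step 3: closing the loop.** For $l\le S$ define $\|w\|_l^2=\sum_{k\le l}\rho^{-2k}\,\mathbb E\|w_k\|^2$. Multiplication by a function that is analytic and bounded by $C$ on $|z|<1/\rho$ increases this norm by a factor of at most $C$. Indeed, coefficients up to order $l$ depend only on input coefficients up to order $l$. We may therefore truncate the input and apply Parseval's identity to each sample path.

From (10) and (11),

$$\|w\|_l\le4\kappa_mG+\sqrt{\frac{m+\eta/2}{m+\eta}}\;\|w\|_l+\sqrt5\,\sigma\Big(\sum_{k\le l}\frac{\rho^{-2k}}{B_k}\Big)^{1/2}.$$

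The coefficient of $\|w\|_l$ on the right is at most $1-\eta/4$. Therefore

$$\|w\|_l^2\le\frac{512}{\eta^2}\Big(\kappa_m^2G^2+\sigma^2\sum_{k\le l}\frac{\rho^{-2k}}{B_k}\Big). \tag{12}$$

**Step 4: counting calls.** If $\rho^{2S}\le1/2$, then

$$\sum_{k\le S}\frac{\rho^{-2k}}{B_k}\le\frac{\rho^{-2S}}{B(1-\rho)},\qquad\sum_{k\le S}\rho^{-2k}\ge\frac{\rho^{-2S}}{4(1-\rho)}.$$

Divide (12), with $l=S$, by the second sum. Using $f-f^\star\le\|\nabla f\|^2/(2\mu)$, we obtain

$$\mathbb Ef(\hat x)-f^\star\le\frac{1024}{\mu\eta^2}\Big(\kappa_m^2G^2\rho^{2S}+\frac{\sigma^2}B\Big).$$

Recall that $G^2=2LF$ and $1/\eta\le5/\beta^4\le\kappa_m$. The right side is at most $\epsilon$ for

$$B=\frac{2048\,\sigma^2}{\eta^2\mu\epsilon},\qquad S=O\Big(\kappa_m\log\frac{\kappa\kappa_mF}\epsilon\Big).$$

The number of calls is at most $(S+1)(J+1)+\kappa_mB$. Since $J=O(\kappa/\eta)$ and $\eta\ge(1-m)^2/5$, this is the claimed bound. ∎

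### B.3 Proof of Theorem 6

The lower bound is Theorem 3. If $K=\kappa$, the upper bound follows from (2) and Markov's inequality. So let $K=\kappa_m$. Below, $O_*(\cdot)$ hides factors that depend on the problem parameters but not on $\epsilon$ or $d$.

**A quadratic surrogate.** Fix $\bar m\in(m,1)$ with $\kappa_{\bar m}\le2\kappa_m$ and $1-\bar m\ge(1-m)/2$. Let

$$q(x)=\tfrac12(x-x^\star)^\top\nabla^2f(x^\star)(x-x^\star).$$

On the ball $\|x-x^\star\|\le R$, Assumption 1 gives

$$\|\nabla f-\nabla q\|\le\frac{HR}{2\mu}\|\nabla q\|,\qquad f-f^\star\le\Big(1+\frac{HR}{3\mu}\Big)q.$$

Choose $R>0$, depending only on the parameters, so that on this ball $f-f^\star\le2q$ and $\|\mathbb Eg-\nabla q\|^2\le\bar m\|\nabla q\|^2$. Let $\bar g$ equal $g$ on the ball and $\nabla q$ outside it. Then $\bar g$ satisfies Assumption 2 for $q$ with bias level $\bar m$. It is used only in the analysis.

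**The method.** First run SGD. By (2) and $q\le\kappa(f-f^\star)$, $O_*(\epsilon^{-1/2})$ calls give a point $x_0$ with $q(x_0)\le\sqrt\epsilon$, with probability at least $19/20$.

Then run Algorithm 1 from $x_0$, replacing every oracle call by the average of $D=\lceil\epsilon^{-1/2}\rceil$ calls. Use bias level $\bar m$, initial gap $\sqrt\epsilon$, variance $\sigma^2/D$ and target $\epsilon/40$. By the count in Theorem 5, the total number of calls is

$$O\Big(\frac{\kappa_m\sigma^2}{(1-m)^4\mu\epsilon}\Big)+O_*\big(\epsilon^{-1/2}\log(1/\epsilon)\big).$$

Since $(1-m)^{-2}=(2\log K/\pi^2)^4$, this is within the claimed bound for small $\epsilon$.

**Correctness.** Condition on a point $x_0$ with $q(x_0)\le\sqrt\epsilon$, and consider the run with $\bar g$. By Theorem 5 and Markov's inequality, $q(\hat x)\le\epsilon/2$ with probability at least $19/20$.

In this run, both $G^2$ and the oracle variance are $O_*(\sqrt\epsilon)$. Inequality (12) with $l=k$ therefore gives $\mathbb E\|x_k-x^\star\|^2=O_*(\sqrt\epsilon)$ for every $k$.

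Inside Solve$(u)$, the bound on $\Delta_j$ from B.1 gives $\|y_{j+1}\|_{L^2}\le3\|y_j\|_{L^2}+2\|u\|/L$, conditionally on $u$. The number of steps $J$ does not depend on $\epsilon$, and $t\|u\|=O_*(\epsilon^{1/4})$. So the points $x_0+ty_j$ also have mean squared distance $O_*(\sqrt\epsilon)$ from $x^\star$.

There are $O_*(\log(1/\epsilon))$ distinct query points. By Markov's inequality and a union bound, all of them lie in the ball with probability at least $19/20$ when $\epsilon$ is small. On that event the runs with $g$ and $\bar g$ coincide. The output is one of the query points, so $f(\hat x)-f^\star\le2q(\hat x)$.

The three failure probabilities sum to at most $3/20<1/5$. ∎
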